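# Model Selection for Overcomplete Nonnegative Matrix Factorization in Polynomial Time from Linearly Many Samples

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how to find the number of components in nonnegative matrix factorization (NMF) when $F$-dimensional data are generated by a nonnegative dictionary, independent non-Gaussian sources and Gaussian noise. For signed dictionaries, efficient methods are believed to need about $F^{r/2}$ samples, where $r$ is the order of the first informative cumulant. We prove that nonnegativity removes this barrier. Suppose that the components are pairwise separated, the data covariance is bounded relative to the weakest component, and the noise covariance has no negative entries. Then a polynomial-time algorithm finds the exact number of components from $N=O(F)$ samples, and estimates their directions at the rate $\sqrt{F/N}$. Both orders are minimax optimal. The number of components may exceed the rank and the dimension, and the sources may have different, unknown subexponential laws. If either sign condition or the covariance bound is dropped, low-degree tests again need about $F^{r/2}$ samples.

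## I. Introduction

NMF approximates a data matrix $V\in\mathbb R^{F\times N}$ by a product $WH$, in which the $K$ nonnegative columns of $W$ are interpreted as parts. Most algorithms take $K$ as an input. Bayesian procedures for choosing it, such as [2], come without recovery guarantees.

Liu [1] obtained a guarantee in a generative model with independent sources. That method contracts the fourth-order cumulant tensor with the all-ones vector, which is orthogonal to no nonnegative column, and then solves a group lasso problem. It requires $\operatorname{rank}(W)=K$, an irrepresentability condition and nonzero kurtosis, and its sample bound contains the factor $K^8F^6$. The recent order-recovery guarantee of He and Gu [3] also requires the number of components to equal the rank.

Liu's model is a special case of independent component analysis (ICA), where $K$ is identifiable as soon as no two columns are parallel [4]. Tensor methods can handle more components than dimensions, with sample bounds that are higher powers of $F$ [5], [6]. For square noiseless ICA with nonzero kurtosis, Vempala and Xiao [7] state a nearly linear sample bound. Auddy and Yuan [8] later showed that low-degree estimators need about $F^2$ samples in that model, although $O(F)$ suffice without computational limits. We use neither result. When the first informative cumulant has order $r$, the barrier for finding one non-Gaussian direction is about $F^{r/2}$ [9], [10].

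It is natural to ask whether nonnegativity of the dictionary changes this picture. Existing analyses with a nonnegative dictionary give convergence to stationary points [11], recovery from a warm start [12], or quasipolynomial algorithms for sparse sources [13]. To our knowledge, none shows that nonnegativity closes the gap between statistical and computational sample complexity.

### A. Main Contributions

As in [1], the columns of $V$ are independent copies of
$$v=Wh+z,\qquad W=[w_1,\dots,w_K].\tag{1}$$
The coordinates of $h$ are independent and have unit variance. Their means are arbitrary, so they may be nonnegative. The noise $z\sim\mathcal N(0,\Gamma)$ is independent of $h$, and $\Gamma$ is unknown and may be zero. Put $\Sigma=WW^T+\Gamma$ and $\bar w_k=w_k/\|w_k\|$. For given $s\ge1$, $\Delta\in(0,1]$ and $b,\eta>0$, we assume the following.

- **(A1)** $W$ and $\Gamma$ are entrywise nonnegative.
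- **(A2)** $\|w_k\|\ge1$ for all $k$, and $\|\Sigma\|\le s$.
- **(A3)** $\|\bar w_k-\bar w_l\|\ge\Delta$ for $k\ne l$.
- **(A4)** $\mathbb E\exp(|h_k-\mathbb Eh_k|/b)\le2$, and $h_k-\mathbb Eh_k$ is at Kolmogorov distance at least $\eta$ from $\mathcal N(0,1)$.

Condition (A1) allows white and heteroscedastic noise. Condition (A2) is a spectral bound of the kind used in [6]. We assume no rank condition, separability, sparsity or small coherence. For example, the normalized horizontal and vertical bars of a square image are linearly dependent and have $\|W\|^2=2$. The normalized incidence matrix of a $d$-regular graph has $K=dF/2$ and $\|W\|^2=d$.

We prove three results.

1. A polynomial-time algorithm finds $K$ from $O(F)$ samples, and estimates every $\bar w_k$ with error $O(\sqrt{F/N})$ (Theorem 8).
2. No estimator can improve either order (Theorem 12).
3. If we drop $W\ge0$, or $\Gamma\ge0$, or the bound on $\|\Sigma\|$, then low-degree tests need about $F^{r/2}$ samples, where $r$ can be arbitrarily large (Theorem 13).

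The main new ingredient is deterministic. From any sufficiently accurate spectral-norm approximation of a nonnegative matrix, we compute a short list of vectors that correlates with *every* large nonnegative rank-one matrix lying below it (Theorem 7). The covariance thus supplies the starting points that are hard to find in signed ICA.

The hidden constants depend on $s,\Delta,b,\eta$. They are large, and partly obtained by compactness. Our results settle the dependence on $F$ and $N$, and we make no claim of practical efficiency.

### B. Notations

We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_{\rm F}$ for the Frobenius norm, and $\circ$ for the entrywise product. The order $\le$ is entrywise, and $\preceq$ is the semidefinite order. The all-ones vector is $\mathbf 1$, and $e_i$ is a standard basis vector. The $p$-th cumulant of a law $\nu$ is $\kappa_p(\nu)$.

Constants $C,c>0$ may change from line to line. They depend only on $s,\Delta,b,\eta$ and the fixed parameters of the statement at hand, and never on $F,K,N$. We often use the following consequences of (A2), valid for unit $x$:
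$$\sum_k\langle x,\bar w_k\rangle^2\le\sum_k\langle x,w_k\rangle^2\le s,\qquad \|w_k\|^2\le s,\qquad K\le sF.\tag{2}$$

## II. Tensor Methods

In this section we show that contracted cumulants cannot miss a column that is correlated with the contraction vector. We also show that they can be estimated from $O(F)$ samples. Nonnegativity is not used here.

### A. The Derivation of $M_p(u)$

We pair the samples and replace each pair $v,v'$ by $(v-v')/\sqrt2$. This preserves $W$ and $\Gamma$ and makes the sources symmetric. In Sections II–IV, $v$ denotes the symmetrized vector. Let $\mathcal H$ be the weak closure of the set of symmetrized laws allowed by (A4).

**Lemma 1.** *The set $\mathcal H$ is compact and contains no Gaussian law, and every $\kappa_p$ is continuous on it. For every $p_0$ there are $p_1$ and $c>0$ such that each $\nu\in\mathcal H$ has $|\kappa_p(\nu)|\ge c$ for some even $p\in[p_0,p_1]$.*

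*Proof.* Every law in $\mathcal H$ satisfies $\mathbb E e^{|\xi|/(2b)}\le2$. This gives compactness and continuity of moments.

Each $\nu\in\mathcal H$ is the symmetrization of a weak limit of centered laws satisfying (A4). That limit has mean zero and unit variance. It is not $\mathcal N(0,1)$, since weak convergence to a continuous law implies convergence in Kolmogorov distance. By Cramér's theorem [14], a sum of two independent variables is Gaussian only if both are. So $\nu$ is not Gaussian.

By Marcinkiewicz's theorem [14], the exponential of a polynomial of degree greater than two is not a characteristic function. Hence the open sets $\{\kappa_p\neq0\}$, with $p\ge p_0$ even, cover $\mathcal H$. Take a finite subcover and use continuity. ∎

Let $\nu_k\in\mathcal H$ be the law of the $k$-th source, and put $\bar\kappa_p=\max_{\mathcal H}|\kappa_p|$. For $p\ge3$, the $p$-th cumulant tensor of $v$ is $\mathcal M_p=\sum_k\kappa_p(\nu_k)w_k^{\otimes p}$. Its contraction with $p-2$ copies of a unit vector $u$ is
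$$M_p(u)=\sum_k\kappa_p(\nu_k)\langle u,w_k\rangle^{p-2}w_kw_k^T.\tag{3}$$
We also set $M_2(u)=\Sigma$.

### B. Lemmas for Excluding Cancellation

The coefficients in (3) can have either sign, so a column may be cancelled by others. We show that this cannot happen at all orders simultaneously. The next lemma is a form of Linnik's $\alpha$-decomposition theorem [15], and we include the classical argument.

**Lemma 2.** *Let $m_1,\dots,m_n$ be moment generating functions of symmetric laws, finite near zero, and let $\alpha_j>0$. Suppose that $\sum_j\alpha_j\log m_j=g$ near zero, where $g$ is analytic in the disc $|t|<R$. Then each $m_j$ is analytic and has no zero in that disc, and the identity holds on $(-R,R)$.*

*Proof.* After multiplying the identity by a constant, we may assume $\alpha_j\ge1$. Let $(-t_*,t_*)$ be the largest open interval on which all $m_j$ are finite, and suppose that $t_*<R$. The identity holds on this interval by analyticity.

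Fix $0<r<R-t_*$. For $0\le t<t_*$, put
$$n_j(x)=m_j(t+x)\,m_j(t-x)/m_j(t)^2 .$$
This is the moment generating function of the difference of two independent copies of an exponentially tilted variable. So it is a series in $x^2$ with nonnegative coefficients and constant term one. Also $\prod_jn_j^{\alpha_j}=e^G$, where $G(x)=g(t+x)+g(t-x)-2g(t)$. On $|x|\le r$ we have $|G|\le A$, with $A$ independent of $t$.

For an integer $\ell\ge1$, expand
$$n_j^{\ell\alpha_j}=\sum_i\binom{\ell\alpha_j}{i}(n_j-1)^i.$$
Only the terms with $i\le\ell$ contribute to degrees at most $2\ell$, and their binomial coefficients are nonnegative. Comparing coefficients and using Cauchy's estimate gives
$$[x^{2\ell}]\,n_j\le[x^{2\ell}]\,e^{\ell G}\le e^{\ell A}r^{-2\ell}.$$
Thus $m_j(t+x)<\infty$ for $0<x<re^{-A/2}$. Letting $t\uparrow t_*$ gives a contradiction, so $t_*\ge R$.

Finally, $\sum_j\alpha_jm_j'/m_j=g'$ in the disc. A zero of any $m_j$ would give the left side a pole with positive residue. ∎

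**Lemma 3.** *For every $\beta>0$ there are $P$ and $\gamma>0$ with the following property. Let $\nu_k\in\mathcal H$, and let $a_k,f_k$ be finitely many reals with $\sum a_k^2\le s$, $\sum f_k^2\le s$ and $|a_1|,|f_1|\ge\beta$. Then for some even $p\in[4,P]$,*
$$\Big|\sum_k\kappa_p(\nu_k)\,a_k^{p-2}f_k^2\Big|\ge\gamma .$$

*Proof.* Otherwise there is a sequence of such systems along which the sum tends to zero for every even $p\ge4$. Pad the systems with zero terms, and order the indices $k\ge2$ by decreasing $|a_k|$. Then $a_k^2\le s/(k-1)$. Pass to a subsequence along which every $a_k,f_k,\nu_k$ converges.

The terms with $k>n$ contribute at most $\bar\kappa_p(s/n)^{(p-2)/2}s$, uniformly along the sequence. Odd cumulants vanish. Hence the limiting system satisfies
$$\sum_{k\ge1}\kappa_p(\nu_k)a_k^{p-2}f_k^2=0\qquad\text{for all }p\ge3.\tag{4}$$

Discard the indices with $a_kf_k=0$. The index $1$ remains. Put $\alpha_k=f_k^2/a_k^2$ and $\sigma^2=\sum f_k^2$, and let $\Lambda_k$ be the logarithm of the moment generating function of $\nu_k$. There is $r_0>0$ such that every $\Lambda_k$ is analytic on $|t|<r_0$, with $|\Lambda_k(t)|\le C|t|^2$ there. By (4),
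$$\sum_k\alpha_k\Lambda_k(a_kt)=\sigma^2t^2/2$$
near zero.

Fix $R>0$. The set $I=\{1\}\cup\{k:|a_k|R>r_0\}$ is finite. The sum over $k\notin I$ converges uniformly on $|t|<R$, and is therefore analytic there. So Lemma 2 applies to the terms in $I$. Each $\Lambda_k$ is nonnegative on the real line, which gives $\alpha_1\Lambda_1(a_1t)\le\sigma^2t^2/2$ for real $|t|<R$.

Since $R$ was arbitrary, the moment generating function of $\nu_1$ is entire, has no zeros, and is bounded in modulus by $e^{C|t|^2}$. By Hadamard's factorization theorem it is the exponential of a quadratic. Thus $\nu_1$ is Gaussian, contrary to Lemma 1. ∎

### C. Bounding the Estimation Error

We use the following result of Adamczak, Litvak, Pajor and Tomczak-Jaegermann [16, Theorem 1]. Let $X_1,\dots,X_n\in\mathbb R^F$ be i.i.d. with $n\ge F$, and let $A\ge1$. Suppose that $\mathbb E e^{|\langle X_1,x\rangle|/A}\le2$ for all unit $x$, and that
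$$\mathbb P\big(\max_i\|X_i\|>A(nF)^{1/4}\big)\le e^{-\sqrt F}.$$
Then, with probability at least $1-2e^{-c\sqrt F}$,
$$\Big\|\frac1n\sum_iX_iX_i^T-\mathbb EX_1X_1^T\Big\|\le CA^2\sqrt{F/n}.\tag{5}$$

**Lemma 4.** *Fix an even $p$, an integer $d$ and $\zeta>0$. From $n\ge CF$ samples, either of the following can be computed in polynomial time, with failure probability at most $Ce^{-c\sqrt F}$:*

- *for a given unit $u$, a symmetric matrix within $\zeta$ of $M_p(u)$ in spectral norm;*
- *for $p\geq4$ and a given subspace of dimension at most $d$, a symmetric tensor within $\zeta$, in Frobenius norm, of the restriction of $\mathcal M_p$ to that subspace.*

*Proof.* We first check that $v$ satisfies the hypotheses of (5). Write $v=[W,\Gamma^{1/2}]\xi$, where $\xi$ has $K+F\le(s+1)F$ independent, centered, uniformly subexponential coordinates. Bernstein's inequality gives the first hypothesis.

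Each $|\xi_i|$ is stochastically dominated by $C(1+g_i^2)$, where $g$ is a standard Gaussian vector. Gaussian concentration for the $1$-Lipschitz function $\|g\|_4$ gives
$$\mathbb P\big(\|v\|>C(\sqrt F+t)\big)\le e^{-t}.$$
Taking $t=\sqrt F+\log n$ gives the second hypothesis.

Let $y=\langle u,v\rangle$ and $G_j=\mathbb E[y^{2j}vv^T]$ for $0\le j<p/2$. Then $\|G_j\|\le C$. Replacing $|y|$ by $\min(|y|,y_0)$ changes $G_j$ by at most $C/y_0^2$ in spectral norm. Choose a large constant $y_0$ and apply (5) to $\min(|y|,y_0)^jv$. This estimates every $G_j$ to any prescribed constant accuracy.

By the moment–cumulant formula and the symmetry of $v$, $M_p(u)$ is a linear combination of the matrices $G_j$ and $(G_iu)(G_ju)^T$. Its coefficients are fixed polynomials in the scalars $u^TG_ju$. On bounded sets this expression is Lipschitz in spectral norm, with a constant independent of $F$. This proves the first claim.

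By polarization, every entry of the restricted tensor is a bounded linear combination of boundedly many values $x^TM_p(x)x$ at unit vectors $x$. So the second claim follows from the first. ∎

**Lemma 5.** *Fix an even $p$. For a given unit $u$ and $1\le\lambda\le\sqrt{n/F}$, the vector $M_p(u)u$ can be estimated from $n$ samples in polynomial time, with error at most $C\lambda\sqrt{F/n}$ and failure probability at most $C/(\lambda^4F)$. Here $C$ does not depend on $\lambda$.*

*Proof.* By the formula just used, $M_p(u)u$ is a function of the vectors $G_ju=\mathbb E[y^{2j+1}v]$ that is Lipschitz on bounded sets. We estimate these vectors by sample means.

Let $X=y^{2j+1}v-G_ju$. Then $\|\operatorname{Cov}X\|\le C$ and $\mathbb E\|X\|^4\le CF^2$. A sum $Y$ of $n$ independent copies of $X$ satisfies $\mathbb E\|Y\|^2\le CnF$ and
$$\operatorname{Var}\|Y\|^2=n\operatorname{Var}\|X\|^2+2n(n-1)\|\operatorname{Cov}X\|_{\rm F}^2\le Cn^2F.$$
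Chebyshev's inequality gives $\mathbb P(\|Y\|^2>(C+\lambda^2)nF)\le C/(\lambda^4F)$. ∎

## III. Seed Recovery

To use (3), we need a *seed* for each column: a unit vector $u$ whose correlation with that column is bounded below. By (A1) and (A2), $\bar w_k\bar w_k^T\le\Sigma$ entrywise. We show that this inequality is enough.

Throughout this section, $\Sigma$ is any symmetric nonnegative matrix with $\|\Sigma\|\le s$. Call $w$ *admissible* if $w\ge0$, $\|w\|=1$ and $ww^T\le\Sigma$.

If $\Sigma$ were known, seeds would be easy to find. Since $w^T\Sigma^2w\le s^2$, some pair $i,i'$ in the support of $w$ has $[\Sigma^2]_{ii'}\le s^2w_iw_{i'}$. The vector $(\sqrt{\Sigma_{ij}\Sigma_{i'j}})_j$ then has cosine at least $1/s$ with $w$.

However, the relevant entries may be of order $1/F$, far below the sampling error when $N=O(F)$. We therefore assume only that we have a symmetric matrix $B$ with
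$$\|B-\Sigma\|\le\varepsilon_0:=2^{-L-6},\qquad L=\lceil16s\rceil.\tag{6}$$

### A. Reduction to a Single Scale

By semidefinite programming, find a symmetric $A\ge0$ with $\|A-B\|\le2\varepsilon_0$. Then $\|A\|\le2s$. Put
$$\phi=\big(I-A/(4s)\big)^{-1}\mathbf 1 .$$
The Neumann series shows that $\phi\ge\mathbf 1$, $\|\phi\|\le2\sqrt F$ and $A\phi\le4s\phi$. For each $a\in\{1,\frac12,\frac14,\dots\}$ with $a\ge1/(8\sqrt F)$, define a *weight vector* $\psi$ by
$$\psi_i=\tfrac12\min(a\phi_i,1).$$

The entries of an admissible vector may have many different magnitudes. The next lemma says that most of its mass is nevertheless comparable to one weight vector. We write $w_{\mathcal S}$ for $w$ with the entries outside $\mathcal S$ set to zero.

**Lemma 6.** *For every admissible $w$ there are a weight vector $\psi$ and an index set $\mathcal S$ such that $\|w_{\mathcal S}\|^2\ge1/2$ and $\psi_i\le w_i\le320s\,\psi_i$ for all $i\in\mathcal S$.*

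*Proof.* Give index $i$ probability $w_i^2$, and let $r_i=w_i/\phi_i$. Let $r_-$ be the smallest number for which $\mathcal S_-=\{i:r_i\le r_-\}$ has probability at least $1/4$. Let $r_+$ be the largest number for which $\mathcal S_+=\{i:r_i\ge r_+\}$ has probability at least $1/4$. Then $\mathcal S=\{i:r_-\le r_i\le r_+\}$ has probability at least $1/2$.

Admissibility gives
$$w_{\mathcal S_+}^TAw_{\mathcal S_-}\ge w_{\mathcal S_+}^T\Sigma w_{\mathcal S_-}-3\varepsilon_0\ge\tfrac1{16}-3\varepsilon_0\ge\tfrac1{20}.$$
On the other hand, $Aw_{\mathcal S_-}\le r_-A\phi\le4sr_-\phi$, and $\phi_i\le w_i/r_+$ on $\mathcal S_+$. So the left side is at most $4sr_-/r_+$. Hence $r_+\le80sr_-$.

We have $r_-\le1$. Also $1/4\le r_-^2\|\phi\|^2$, so $r_-\ge1/(4\sqrt F)$. Choose $a$ with $a\le r_-<2a$. On $\mathcal S$ we have $a\phi_i\le w_i\le1$, so $\psi_i=a\phi_i/2\le w_i$. Finally, $w_i\le160sa\phi_i=320s\psi_i$ on $\mathcal S$. ∎

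### B. The Construction of the Seeds

For a weight vector $\psi$, let $\Psi=\operatorname{Diag}(\psi)$ and define the convex set
$$\mathcal Z=\big\{Z:\ Z\ge0,\ \ \operatorname{tr}Z\le1,\ \ 0\preceq Z\preceq\operatorname{Diag}(Z_{ii}/\psi_i^2)\big\}.$$
The last constraint plays the role of the spreading constraints in relaxations for graph partitioning; compare [17].

For $Z\in\mathcal Z$, put $d_i=\sqrt{Z_{ii}}$ and
$$X_{ij}=Z_{ij}/(d_id_j),\qquad Y_{ij}=(1-X_{ij})^L,\tag{7}$$
with $X_{ij}=0$ if $d_id_j=0$. Thus $X\succeq0$, and its entries lie in $[0,1]$.

Let $G=2s\sqrt F$, $T=\lceil(32G)^2\rceil$ and $\theta=1/(G\sqrt T)$. Starting from $Z_1=0$, iterate
$$Z_{t+1}=\operatorname{Proj}_{\mathcal Z}(Z_t+\theta\,B\circ Y_t).\tag{8}$$
The projection is in Frobenius norm, and $X_t,Y_t$ are obtained from $Z_t$ by (7). The seeds are the normalized nonzero columns of $\Psi X_t$, over all $t\le T$ and all weight vectors.

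**Theorem 7.** *Under (6), this procedure runs in time polynomial in $F$ and $s$, and returns $O(s^2F^2\log(2F))$ unit vectors. For every admissible $w$, some returned vector $u$ satisfies*
$$\langle u,w\rangle\ge\rho:=10^{-5}s^{-2}.$$

*Proof.* We first record three facts that hold for every $Z\in\mathcal Z$.

First, the last constraint gives $\Psi X\Psi\preceq I$. Hence $X^{1/2}\Psi^2X^{1/2}\preceq I$ and $X\Psi^2X\preceq X$. In particular,
$$\|\Psi Xe_i\|\le1\quad\text{for all }i.\tag{9}$$

Second, $x(1-x)^L\le1/L$ on $[0,1]$, and $\Sigma\ge0$. Therefore
$$\langle\Sigma\circ Y,Z\rangle\le\frac1L\sum_{i,j}\Sigma_{ij}d_id_j\le\frac sL\le\frac1{16}.\tag{10}$$

Third, $Y=\sum_{j=0}^L(-1)^j\binom LjX^{\circ j}$, where $X^{\circ0}=\mathbf 1\mathbf 1^T$. Each $X^{\circ j}$ is positive semidefinite with diagonal at most one. By Schur's inequality, entrywise multiplication by such a matrix does not increase the spectral norm. Hence
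$$\|(\Sigma-B)\circ Y\|\le2^L\varepsilon_0=\tfrac1{64}.\tag{11}$$

Now fix an admissible $w$, take $\psi$ and $\mathcal S$ from Lemma 6, and put $Z^*=w_{\mathcal S}w_{\mathcal S}^T$. Since $\sum_{\mathcal S}\psi_i^2\le1$, the Cauchy–Schwarz inequality gives
$$\langle w_{\mathcal S},x\rangle^2\le\sum_{i\in\mathcal S}w_i^2x_i^2/\psi_i^2\quad\text{for all }x.$$
So $Z^*\in\mathcal Z$.

As in online gradient descent [18], the update (8) implies
$$\|Z_{t+1}-Z^*\|_{\rm F}^2\le\|Z_t-Z^*\|_{\rm F}^2-2\theta\langle B\circ Y_t,Z^*-Z_t\rangle+\theta^2G^2,$$
because $\|B\circ Y_t\|_{\rm F}\le\|B\|_{\rm F}\le G$. Summing over $t$ and using $\|Z^*\|_{\rm F}\le1$, we find $t\le T$ with
$$\langle B\circ Y_t,Z^*-Z_t\rangle\le G/\sqrt T\le\tfrac1{32}.$$
The nuclear norm of $Z^*-Z_t$ is at most $2$. So (10) and (11) give
$$\langle\Sigma\circ Y_t,Z^*\rangle\le\tfrac1{16}+\tfrac1{32}+\tfrac1{32}=\tfrac18.$$

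On the other hand, admissibility and $(1-x)^L\ge1-Lx$ give
$$\langle\Sigma\circ Y_t,Z^*\rangle\ge\frac14-L\sum_{i,j\in\mathcal S}w_i^2w_j^2[X_t]_{ij}.$$
Therefore some $i$ has $\sum_{j\in\mathcal S}w_j^2[X_t]_{ij}\ge1/(8L)$. All entries involved are nonnegative, and $L\le17s$, so
$$\langle\Psi X_te_i,w\rangle\ge\frac1{320s}\cdot\frac1{8L}\ge2\rho .$$
By (9), normalization does not decrease this correlation.

It remains to consider the running time. Since $\psi_i\le1/2$, the matrix $(I+\mathbf 1\mathbf 1^T/F)/(4F)$ lies in the interior of $\mathcal Z$, with inverse-polynomial margin. So a point of $\mathcal Z$ within any inverse-polynomial distance of the projection in (8) can be computed in polynomial time. The spare factor of two above absorbs this error. The program defining $A$ is also feasible with slack. ∎

## IV. The Main Theorem

**Theorem 8.** *For all $s,\Delta,b,\eta$ and $\delta\in(0,1)$ there are a constant $C$ and an algorithm with the following property. Suppose that (1) and (A1)–(A4) hold, and that $N\ge CF$. The algorithm returns unit vectors $\hat w_1,\dots,\hat w_{\hat K}$. With probability at least $1-\delta$, we have $\hat K=K$ and, after relabeling,*
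$$\max_k\|\hat w_k-\bar w_k\|\le C\sqrt{F/N}.$$
*The running time is $C\,(FN)^{O(1)}$, with an absolute exponent.*

We fix the constants of the algorithm as follows. Put $\varepsilon=\Delta^2/20$, and choose $q_0\ge2$ with
$$s(1-\varepsilon^2/2)^{q_0-2}\le1/16.\tag{12}$$
By Lemma 1 there are $q_1$ and $c_1>0$ such that each source has $|\kappa_{2q+4}(\nu_k)|\ge c_1$ for some integer $q\in[q_0,q_1]$. Set
$$\tau=c_1\rho^4/20,\qquad\mu=\tfrac13\min\{\varepsilon,1/(4q_1)\}.$$

Let $S_q(u)$ be the contraction of $\mathcal M_{2q+4}$ with four copies of $u$, arranged as an $F^q\times F^q$ matrix. Then
$$S_q(u)=UDU^T,\qquad U=[\bar w_1^{\otimes q},\dots,\bar w_K^{\otimes q}],\tag{13}$$
where $D$ is diagonal with $D_{kk}=\kappa_{2q+4}(\nu_k)\langle u,w_k\rangle^4\|w_k\|^{2q}$. The algorithm never forms this large matrix. It works with an approximation supported on a space of bounded dimension.

---
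**Algorithm 1.** Model selection by seed recovery

**Input:** the data matrix $V$ and the parameters $s,\Delta,b,\eta,\delta$.
**Output:** $\hat K$ and $\hat w_1,\dots,\hat w_{\hat K}$.

1. Symmetrize the data and split them into four batches of equal size.
2. Estimate $\Sigma$ from the first batch, and compute the seeds of Theorem 7.
3. For each seed $u$, use the second and third batches to compute the subspace $\mathcal V(u)$ and the matrices $\hat S_q(u)$ of Lemma 9.
4. For each seed $u$ and each $q\in[q_0,q_1]$, let $\Pi$ project onto the eigenvectors of $\hat S_q(u)$ with eigenvalue at least $\tau$ in absolute value. Take a $\mu$-net of the unit sphere of $\mathcal V(u)$, and accept its points $x$ with $\|\Pi x^{\otimes q}\|\ge1/2$.
5. Choose the sign of each accepted vector so that its positive part has at least the norm of its negative part. Keep a maximal subset $x_1,\dots,x_{\hat K}$ with pairwise distances greater than $2\varepsilon$.
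6. Refine these vectors by Lemma 11, using the fourth batch.
---

The test in Step 4 is of the type used in higher-order MUSIC [19] and the subspace power method [20].

### A. The Proof of Theorem 8

We need three lemmas. The first replaces a seed by a subspace of bounded dimension.

**Lemma 9.** *There is a constant $d$ with the following property. Given a unit $u$ and two batches of at least $CF$ samples, one can compute in polynomial time a subspace $\mathcal V(u)$ of dimension at most $d$, and symmetric operators $\hat S_q(u)$ supported on $\mathcal V(u)^{\otimes q}$. With probability at least $1-Ce^{-c\sqrt F}$, they satisfy:*

- *$\operatorname{dist}(\bar w_k,\mathcal V(u))\le\mu$ whenever $|\langle u,w_k\rangle|\ge\rho$;*
- *$\|\hat S_q(u)-S_q(u)\|\le\tau/20$ for all $q\in[q_0,q_1]$.*

*Proof.* Choose $0<\beta\le\min(\rho,\mu)$ so small that
$$\bar\kappa_{2q+4}\,s^q(s\beta^2+2qs^2\beta)\le\tau/40\quad\text{for all }q\in[q_0,q_1].\tag{14}$$
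Take $P$ and $\gamma$ from Lemma 3. Use one batch and Lemma 4 to estimate $M_p(u)$ within $\gamma/4$, for every even $p\in[4,P]$. Let $\mathcal V$ be spanned by $u$ and by all eigenvectors of these estimates whose eigenvalues exceed $\gamma/2$ in absolute value.

By (2) and (3), the nuclear norm of $M_p(u)$ is at most $\bar\kappa_ps^{p/2}$. Weyl's inequality therefore gives
$$\dim\mathcal V\le d:=1+\sum_p4\bar\kappa_ps^{p/2}/\gamma .$$
If this bound fails, an estimate has failed and we abort.

For a unit $x\perp\mathcal V$ we have $|x^TM_p(u)x|\le3\gamma/4$ for all these $p$. Apply Lemma 3 with $a_l=\langle u,w_l\rangle$ and $f_l=\langle x,w_l\rangle$. It shows that $|\langle u,w_k\rangle|\ge\beta$ implies $|\langle x,w_k\rangle|<\beta$. So $\operatorname{dist}(\bar w_k,\mathcal V)\le\beta$ for every such $k$, which proves the first claim.

Projecting $\bar w_k^{\otimes2q}$ onto $\mathcal V^{\otimes2q}$ changes it by at most $2q\beta$ if $|a_k|\ge\beta$, and by at most $1$ otherwise. Moreover,
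$$\sum_k a_k^4\le s^2,\qquad\sum_{|a_k|<\beta}a_k^4\le s\beta^2.$$
By (14), $S_q(u)$ is within $\tau/40$ of its compression to $\mathcal V^{\otimes q}$. Since $u\in\mathcal V$, this compression is a contraction of the restriction of $\mathcal M_{2q+4}$ to $\mathcal V$. By Lemma 4, the other batch estimates it within $\tau/40$. ∎

The second lemma shows that Step 4 accepts only vectors near columns, and that it misses no column.

**Lemma 10.** *Suppose that $q\in[q_0,q_1]$ and $\|\hat S_q(u)-S_q(u)\|\le\tau/20$. Let $x$ be a unit vector.*

1. *If $\|x\pm\bar w_k\|>\varepsilon$ for all $k$ and both signs, then $\|\Pi x^{\otimes q}\|<1/2$.*
2. *If $|D_{kk}|\ge20\tau$ and $\|x-\bar w_k\|\le3\mu$, then $\|\Pi x^{\otimes q}\|>1/2$.*

*Proof.* By (2), (A3) and (12), the off-diagonal entries in each row of $U^TU$ sum to at most $1/16$. They are nonnegative, so $U^TU\succeq\frac{15}{16}I$.

For the first claim, let $Q$ project onto the range of $U$. Since $S_q(u)(I-Q)=0$,
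$$\|\Pi(I-Q)\|\le\|\hat S_q(u)(I-Q)\|/\tau\le1/20.$$
The hypothesis gives $|\langle x,\bar w_k\rangle|\le1-\varepsilon^2/2$ for every $k$. By (2) and (12), $\|U^Tx^{\otimes q}\|\le1/16$, and hence $\|Qx^{\otimes q}\|<0.07$. Thus $\|\Pi x^{\otimes q}\|<0.12$.

For the second claim, put $y=U(U^TU)^{-1}e_k/D_{kk}$. Then $S_q(u)y=\bar w_k^{\otimes q}$ and $\|y\|\le1.04/(20\tau)$. Therefore
$$\|(I-\Pi)\bar w_k^{\otimes q}\|\le(\tau+\tau/20)\|y\|<0.06.$$
Also $\|x^{\otimes q}-\bar w_k^{\otimes q}\|\le3q\mu\le1/4$. Hence $\|\Pi x^{\otimes q}\|\ge0.69$. ∎

The third lemma improves constant accuracy to the optimal rate. Choose $p_0\ge4$ such that
$$200\,ps\,(1-\Delta^2/4)^{p-4}\le1/2\quad\text{for all }p\ge p_0.\tag{15}$$
Let $\mathcal P$ be the set of even integers in the interval $[p_0,p_1]$ given by Lemma 1.

**Lemma 11.** *Suppose we are given unit vectors $x_k$ with $\|x_k-\bar w_k\|\le\varepsilon$, and a number $\zeta\in(0,c)$. Suppose we are also given vectors $\hat g_{p,k}$ within $\zeta$ of $M_p(x_k)x_k$, for all $k$ and $p\in\mathcal P$. Then we can compute unit vectors $\hat w_k$ with $\|\hat w_k-\bar w_k\|\le C\zeta$, in time polynomial in $F$ and $1/\zeta$.*

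*Proof.* Fix $p\in\mathcal P$, and define
$$\omega_k^*=\frac{\bar w_k}{\langle\bar w_k,x_k\rangle},\qquad\lambda_k=\kappa_p(\nu_k)\langle w_k,x_k\rangle^p,\qquad\Phi_k(\omega)=\langle\omega,x_k\rangle^{p-1}\omega .$$
Then $\|\omega_k^*-x_k\|\le2\varepsilon$, and the matrix $\Omega^*=[\omega_1^*,\dots,\omega_K^*]$ has norm at most $2\sqrt s$. Moreover,
$$M_p(x_k)x_k=\lambda_k\omega_k^*+\sum_{l\ne k}\lambda_l\Phi_k(\omega_l^*).\tag{16}$$

Suppose we have vectors $y_k$ and a known $E\geq\zeta$ with $\|y_k-\lambda_k\omega_k^*\|\le E$ for all $k$. Initially we take $y_k=0$ and let $E$ be a constant. Put $\hat\lambda_k=\langle y_k,x_k\rangle$, so that $|\hat\lambda_k-\lambda_k|\le E$.

By convex programming, find $\Omega=[\omega_1,\dots,\omega_K]$ such that, for all $k$,
$$\|\Omega\|\le3\sqrt s,\qquad\|\omega_k-x_k\|\le3\varepsilon,\qquad\|\hat\lambda_k\omega_k-y_k\|\le4E.$$
The matrix $\Omega^*$ is feasible with slack, since $\|\hat\lambda_k\omega_k^*-y_k\|\le3E$. It follows that $|\hat\lambda_k|\,\|\omega_k-\omega_k^*\|\le7E$. Now update
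$$y_k'=\hat g_{p,k}-\sum_{l\ne k}\hat\lambda_l\Phi_k(\omega_l).$$

Fix $k$. For $l\ne k$, let $m_l=\max(|\langle\omega_l,x_k\rangle|,|\langle\omega_l^*,x_k\rangle|)$. Then
$$m_l\le1-\Delta^2/2+5\varepsilon=1-\Delta^2/4,\qquad\sum_lm_l^2\le13s.$$
All $\omega_l$ and $\omega_l^*$ have norm at most $2$, so
$$\begin{aligned}\|\hat\lambda_l\Phi_k(\omega_l)-\lambda_l\Phi_k(\omega_l^*)\|&\le2Em_l^{p-1}+7E\big(2(p-1)m_l^{p-2}+m_l^{p-1}\big)\\&\le14pE\,m_l^{p-2}.\end{aligned}$$
Summing over $l$ and using (15) and (16) gives $\|y_k'-\lambda_k\omega_k^*\|\le\zeta+E/2$. After $O(\log(1/\zeta))$ rounds, the error is at most $3\zeta$.

Run this procedure for every $p\in\mathcal P$. By Lemma 1, for each $k$ some $p$ has $|\lambda_k|$ bounded below by a positive constant. For each $k$, take the resulting vector $y_k$ of largest norm, normalize it, and choose its sign to correlate positively with $x_k$. If $\zeta$ is below a small constant, this vector is within $C\zeta$ of $\bar w_k$. ∎

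*Proof of Theorem 8.* By appending zero coordinates and enlarging $C$, we may assume that $F$ exceeds a sufficiently large constant.

By Lemma 4, the first batch gives (6) with probability at least $1-Ce^{-c\sqrt F}$. There are at most $CF^3$ seeds, and they are independent of the other batches. So (6) and the conclusions of Lemma 9 for all seeds hold except with probability $CF^3e^{-c\sqrt F}\le\delta/2$. We work on this event.

Fix $k$. The vector $\bar w_k$ is admissible, so Theorem 7 gives a seed $u$ with $\langle u,w_k\rangle\ge\rho$. For some $q\in[q_0,q_1]$ we then have $|D_{kk}|\ge c_1\rho^4=20\tau$. By Lemma 9, the net in $\mathcal V(u)$ contains a point within $3\mu\le\varepsilon$ of $\bar w_k$. By Lemma 10, this point is accepted.

Conversely, Lemma 10 shows that every accepted point is within $\varepsilon$ of some $\pm\bar w_k$. Since $\bar w_k\ge0$ and $\varepsilon<1/2$, Step 5 chooses the correct sign. The accepted points therefore form $K$ nonempty clusters of diameter at most $2\varepsilon$. Different clusters are at distance at least $\Delta-2\varepsilon>2\varepsilon$. So Step 5 keeps exactly one point from each cluster, and $\hat K=K$.

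Apply Lemma 5 to the fourth batch, for every $x_k$ and every $p\in\mathcal P$. Since $K\le sF$, the total failure probability is at most $C/\lambda^4$. This is at most $\delta/2$ for a large constant $\lambda$. Lemma 11 with $\zeta=C\lambda\sqrt{F/N}$ gives the error bound.

Each net and each space $\mathcal V(u)^{\otimes q}$ has bounded size or dimension. All remaining steps involve polynomially many matrices and convex programs of polynomial size, with absolute exponents. ∎

## V. Lower Bounds

Let $F$ be even, and put $\bar e=\mathbf 1/\sqrt F$. Let $\sigma=(\epsilon,-\epsilon)/\sqrt F$, where $\epsilon$ is uniform on $\{\pm1\}^{F/2}$. Thus $\sigma$ is a unit vector orthogonal to $\bar e$. For an independent copy $\sigma'$, the inner product $\langle\sigma,\sigma'\rangle$ is an average of $F/2$ independent signs.

### A. Optimality of the Sample Size and the Rate

**Theorem 12.** *Let $s\ge3$, $b\ge2$ and $\eta\le1/4$. Consider the models satisfying (A1)–(A4) with $\Gamma=I$.*

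1. *If $N\le F/64$, every estimator of $K$ is wrong with probability at least $1/3$ on some model.*
2. *If $N\ge F$, every estimator of $\bar w_1$ has error at least $0.1\sqrt{F/N}$, with probability at least $0.04$, on some model with $K=1$.*

*Proof.* Let $h_1,h_2$ be independent random signs. Compare
$$v=(h_1+h_2)\bar e+z\qquad\text{and}\qquad v=h_1(\bar e+\sigma)+h_2(\bar e-\sigma)+z.$$
These models satisfy the assumptions, with $K=1$ and $K=2$ respectively.

Reveal $h_1+h_2$ to the estimator. The one-sample likelihood ratios for $\sigma$ and $\sigma'$ then have inner product
$$\tfrac12+\tfrac12\cosh(4\langle\sigma,\sigma'\rangle)\le e^{8\langle\sigma,\sigma'\rangle^2}.$$
For $N$ samples, the mixture over $\sigma$ therefore satisfies $1+\chi^2\le(1-32N/F)^{-1/2}\le\sqrt2$. Its total variation distance from the first model is less than $1/3$. This proves the first claim.

For the second claim, take $w_1=\bar e+\theta\sigma$ with $\theta=\sqrt{F/N}$, and reveal the random sign $h_1$ in every sample. The sufficient statistics for the $\epsilon_i$ are independent, with laws $\mathcal N(\sqrt2\,\epsilon_i,1)$. So any guess of $\epsilon_i$ is wrong with probability at least $0.07$.

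Guess $\epsilon_i$ by comparing coordinates $i$ and $i+F/2$ of the estimate. With probability at least $0.04$, a fraction at least $0.03$ of these $F/2$ guesses is wrong. Each wrong guess contributes at least $\theta^2/F$ to the squared error. ∎

### B. Necessity of the Assumptions

Fix an even $r\ge4$, and let $\nu$ be the Gauss–Hermite quadrature law with $r/2$ nodes. It has finite support and matches the first $r-1$ moments of $\mathcal N(0,1)$. It satisfies (A4), with $b$ and $\eta$ depending only on $r$. So Theorem 8 handles such sources with $O(F)$ samples.

For laws $\mathbb P_0,\mathbb P_1$ of the data matrix, define
$$\operatorname{Adv}_D=\sup_f\frac{|\mathbb E_1f-\mathbb E_0f|}{\sqrt{\operatorname{Var}_0f}},$$
where $f$ ranges over nonconstant polynomials of degree at most $D$. Vanishing advantage for polylogarithmic $D$ is standard evidence of computational hardness. It is not a lower bound against all efficient algorithms.

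**Theorem 13.** *Let $F$ range over even squares, and take $s=3$. Relax (A1)–(A4) in any one of the following ways:*

1. *allow negative entries in $W$;*
2. *allow negative entries in $\Gamma$;*
3. *allow $\|\Sigma\|\le2+\sqrt F$.*

*Then the relaxed class contains a model $\mathbb P_0$ with $K=0$, and a family of models with $K=1$ and source law $\nu$ having a mixture $\mathbb P_1$, such that $\operatorname{Adv}_D\to0$ whenever $N=o(F^{r/2}/D^r)$.*

*Proof.* Under $\mathbb P_0$, let $v\sim\mathcal N(0,\Sigma)$. Under $\mathbb P_1$, draw a unit vector $w$ and set $\Gamma=\Sigma-ww^T$. The three cases are as follows.

1. Take $\Sigma=2I+\bar e\bar e^T$ and $w=\sigma$. Then $\Gamma\ge0$.
2. Take $\Sigma=2I$. Split the coordinates into $\sqrt F$ equal blocks. Let $w$ equal $F^{-1/4}$ at one uniformly chosen coordinate of each block, and zero elsewhere.
3. Take $\Sigma=2I+\sqrt F\,\bar e\bar e^T$ and $w=(\bar e+\sigma)/\sqrt2$. Then $w\ge0$ and $\Gamma\ge0$.

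In each case $\Gamma\succeq I$. Let $\xi=\Sigma^{-1/2}w$, and let $\xi'$ be an independent copy. In the three cases, $\langle\xi,\xi'\rangle$ is distributed as
$$\frac{\langle\sigma,\sigma'\rangle}2,\qquad\frac{\operatorname{Bin}(\sqrt F,1/\sqrt F)}{2\sqrt F},\qquad\frac1{2(2+\sqrt F)}+\frac{\langle\sigma,\sigma'\rangle}4.$$
Thus $\mathbb E\exp(\sqrt F\,|\langle\xi,\xi'\rangle|)\le C$, and so $\mathbb E|\langle\xi,\xi'\rangle|^d\le(Cd/\sqrt F)^d$ for all $d\ge1$.

The rest is the usual Hermite calculation for a hidden non-Gaussian direction [10], [21]. Let $a_j$ be the mean under $\nu$ of the $j$-th orthonormal Hermite polynomial. Then $a_0=1$, and $a_j=0$ for $0<j<r$. The three-term recurrence and the bounded support of $\nu$ give $|a_j|\le C^j$.

Given $w$, a whitened sample $x=\Sigma^{-1/2}v$ satisfies
$$\mathbb E\,e^{\langle t,x\rangle-\|t\|^2/2}=\sum_ja_j\langle t,\xi\rangle^j/\sqrt{j!}.$$
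Expanding in the Hermite basis of $\mathbb P_0$ therefore gives
$$\operatorname{Adv}_D^2=\sum_{d=r}^D\mathbb E\langle\xi,\xi'\rangle^d\sum_{j_1+\dots+j_N=d}\ \prod_{n=1}^Na_{j_n}^2.$$
A nonzero term of the inner sum has at most $d/r$ nonzero indices, so there are at most $2^dN^{d/r}$ such terms. Hence
$$\operatorname{Adv}_D^2\le\sum_{d\ge r}\big(CDN^{1/r}/\sqrt F\big)^d\to0.\qquad∎$$

## VI. Future Work

Condition (6) asks for accuracy exponentially small in $s$, and we do not know whether Theorem 7 holds with accuracy polynomial in $1/s$. Quantitative versions of Lemmas 1 and 3 would make the constant in Theorem 8 explicit. Together, these improvements could describe the transition between bounded $s$, where $O(F)$ samples suffice, and $s\asymp\sqrt F$, where the $F^{r/2}$ barrier returns. It would also be useful to treat heavy-tailed sources, and dependent sources such as the mutually exclusive limb positions in the swimmer data of [1].
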